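# Computing the Maximum Wealth Index without Volatility Conditions: An Accelerated Rate, and Nearly Linear Time When Stocks Outnumber Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum wealth index $S_T^{max}=\max_{\underline b}\prod_{t=1}^T\underline b\cdot\underline x_t$ is the wealth of the best constant rebalanced portfolio of $M$ stocks over $T$ periods. The greedy algorithm of Qiu and Barron finds its exponent $\frac1T\log S_T^{max}$ to accuracy $\varepsilon$ in order $c^2MT/\varepsilon$ operations, where $c$ grows with the volatility of the returns. Cover's multiplicative algorithm avoids $c$, but its bound is also of order $1/\varepsilon$.

We give two randomized algorithms for arbitrary nonnegative returns. Up to logarithmic factors, the first takes $N/\sqrt\varepsilon$ expected operations in real arithmetic, where $N$ is the number of nonzero returns. The second takes $N+MT/\sqrt{\varepsilon\min(M,T)}$. Neither bound depends on the sizes of the returns, and both algorithms certify their output. In particular, when $M\ge T$, a portfolio earning any fixed fraction below one of $S_T^{max}$ can be found in time nearly proportional to $MT$. This is optimal up to logarithmic factors. Both bounds apply to maximum likelihood estimation of mixture weights, and the first also applies to Poisson inverse problems.

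# 1 INTRODUCTION

Consider a market of $M$ stocks observed for $T$ periods. Let $x_{t,i}\ge0$ be the factor by which stock $i$ multiplies an investment in period $t$, and write $\underline x_t=(x_{t,1},\ldots,x_{t,M})$. A portfolio $\underline b$ is a probability vector on the stocks. An investor who restores the proportions $\underline b$ before every period turns one dollar into

$$S_T(\underline b)=\prod_{t=1}^T\underline b\cdot\underline x_t=e^{Ty(\underline b)}. \tag{1}$$

The largest such wealth, $S_T^{max}=e^{Ty^{max}}$, is the target of universal portfolio theory [10]. Qiu and Barron [19] proposed it as an index of market performance and studied the cost of computing it. They emphasized markets with more stocks than periods.

Their greedy algorithm finds $\underline b$ with $y(\underline b)\ge y^{max}-\varepsilon$ in order $c^2MT/\varepsilon$ operations. The constant $c$ involves the largest ratio between two returns in one period, so the bound says nothing if one return is zero. Moreover, finding the index itself within a constant factor requires $\varepsilon$ of order $1/T$. The bound then calls for order $T$ passes through the data.

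We show that the work of polylogarithmically many passes suffices whenever $M\ge T$, whatever the returns. For all $M$ and $T$, we improve the dependence on accuracy from $1/\varepsilon$ to $1/\sqrt\varepsilon$ with no volatility condition.

The obstacle is the unbounded curvature of the logarithm. When ratios of returns are bounded, accelerated and variance-reduced methods for smooth optimization apply, at a cost polynomial in that bound. Without it, the best bounds we know that are linear in the size of the data have order $1/\varepsilon$. Cover's multiplicative algorithm [9] has error at most $(\log M)/k$ after $k$ passes; see Zhao [23], and Chu and Li [7] for a recent general treatment. The Bregman gradient method of Bauschke, Bolte and Teboulle [4] also has rate $1/k$. Criado, Martínez-Rubio and Pokutta [11] treat the dual problem, known as proportionally fair packing. In our normalization their method takes order $1/\varepsilon$ passes, up to logarithms.

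Hanzely, Richtárik and Xiao [15] observed faster convergence of accelerated Bregman methods in experiments on Poisson problems. Dragomir et al. [13] proved, however, that relative smoothness alone does not permit acceleration. Our algorithms use the nonnegative matrix behind the objective, so that lower bound does not apply to them.

Other methods make different tradeoffs. Zhao and Freund [24] analyze a greedy method without smoothness, with a number of passes polynomial in $T$. Tsai, Cheng and Li [20] need order $M^2/\varepsilon^2$ operations up to logarithms, which is attractive for very long records and coarse accuracy. Interior point methods depend only logarithmically on $1/\varepsilon$, but for comparable $M$ and $T$ their bounds involve the cost of multiplying square matrices [16].

Our proofs draw on several earlier ideas.

- Repeated optimization over a box in logarithmic coordinates comes from matrix scaling [2], [8]. Such coordinates are also used for fair packing in [11].
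- Coordinate methods whose cost does not depend on the size of nonnegative entries were developed for linear programs by Allen-Zhu and Orecchia [3], who also repair violated constraints afterwards. Diakonikolas et al. [12] gave such a method for nonnegative least squares. Truncated copies of columns were used by Wang, Rao and Mahoney [22].
- Our second algorithm builds on mirror prox [17], on sampling from differences of iterates as in Carmon et al. [5], [6], and on the averaged reference points of Alacaoglu and Malitsky [1].

We add two things. One is a reduction of wealth maximization to polylogarithmically many well-scaled problems whose constraints need only hold approximately. The other is a sampling method that refreshes each matrix entry at a frequency matched to its size.

# 2 SUMMARY OF METHODS AND RESULTS

We allow the periods to have weights $w_t>0$ that sum to one, and put $w_*=\min_tw_t$. For a sequence $f=(f_1,\ldots,f_T)$, write

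$$\langle f\rangle=\sum_tw_tf_t,\qquad \|f\|=\langle f^2\rangle^{1/2}.$$

Products and functions of sequences are taken period by period. The wealth exponent is $y(\underline b)=\sum_tw_t\log(\underline b\cdot\underline x_t)$. Equation (1) is the case $w_t=1/T$.

We assume that each period has a positive return, since otherwise every portfolio ends with nothing. We discard stocks whose returns are all zero. Let $N$ be the number of nonzero returns, which are given as a list.

An operation is an exact arithmetic operation, comparison, exponential, logarithm or uniform random draw. Throughout, $0<\varepsilon\le1/2$. The notation $\tilde O$ hides an absolute constant and a fixed power of $\log(M/(w_*\varepsilon))$. For equal weights this is $\log(MT/\varepsilon)$.

Call a pair $(\underline b,U)$ an *$\varepsilon$-certificate* if

$$y(\underline b)\le y^{max}\le U\le y(\underline b)+\varepsilon. \tag{2}$$

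Our algorithms always return a valid certificate. Only their running time and the particular certificate are random.

## 2.1 ACCELERATED WEALTH MAXIMIZATION

Both algorithms maintain a discount factor for each period, chosen so that no stock has average discounted return above one. These factors give an upper bound on $y^{max}$. In each round we solve a quadratic problem to adjust them and then repair any violated constraints. The multipliers of the last round give the portfolio. Solving the rounds by accelerated coordinate descent yields our first result.

**Theorem 1** *For all nonnegative returns and positive weights as above, a randomized algorithm finds an $\varepsilon$-certificate in an expected number of operations*

$$\tilde O\left(\frac N{\sqrt\varepsilon}\right). \tag{3}$$

The proof is in Section 3.

## 2.2 NEARLY LINEAR TIME

For dense data we can do better. After discounting, a stock can have a large return in only a few periods. Large entries are therefore cheap to revisit often. Small entries may be numerous, but between visits their effect can be estimated by sampling.

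**Theorem 2** *For all nonnegative returns as above and equal weights $w_t=1/T$, a randomized algorithm finds an $\varepsilon$-certificate in an expected number of operations*

$$\tilde O\left(N+\frac{MT}{\sqrt{\varepsilon\min(M,T)}}\right). \tag{4}$$

*In particular, if $M\ge T$ and $0<\alpha\le1/2$, it finds a portfolio with*

$$S_T(\underline b)\ge e^{-\alpha}S_T^{max}$$

*in $\tilde O(MT/\sqrt\alpha)$ expected operations.*

The second statement is the first with $\varepsilon=\alpha/T$. The proof is in Section 4.

The order $MT$ is necessary. Compare a market in which all returns equal one with a market in which a single randomly placed return equals $e^{3\alpha}$ instead. Their indices are $1$ and $e^{3\alpha}$. Any algorithm that distinguishes them with probability $2/3$ must inspect a constant fraction of the entries.

Table 1 compares the bounds.

| Method | Operations for accuracy $\varepsilon$ | Dense data, $M=T$, $\varepsilon=1/T$ |
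|---|---|---|
| Greedy selection [19] | $c^2MT/\varepsilon$ | $c^2T^3$ |
| Multiplicative updates [9], [23] | $N/\varepsilon$ | $T^3$ |
| Stochastic dual averaging [20] | $M^2/\varepsilon^2$ | $T^4$ |
| Theorem 1 | $N/\sqrt\varepsilon$ | $T^{5/2}$ |
| Theorem 2 | $N+MT/\sqrt{\varepsilon\min(M,T)}$ | $T^2$ |

Table 1: Computation bounds, with logarithmic factors omitted

# 3 ACCELERATED MAXIMIZATION ANALYSIS

Dividing $\underline x_t$ by its largest entry shifts the exponent of every portfolio by the same known amount. We therefore assume $\max_ix_{t,i}=1$ for all $t$. The equally weighted portfolio then shows that $y^{max}\ge-\log M$. Write $x_i$ for the sequence of returns of stock $i$.

Fix $\delta\in(0,1/2]$, to be chosen in Lemma 3, and put

$$L=2+\log\frac{M}{w_*\delta^2},\qquad \mathcal B=[-\tfrac12,\tfrac12]^T.$$

## 3.1 DISCOUNT FACTORS AND ROUNDS

Call a positive sequence $\lambda$ *admissible* if $\langle\lambda x_i\rangle\le1$ for every stock $i$. Define $U(\lambda)=-\langle\log\lambda\rangle$. The constant sequence $1$ is admissible. The following facts express the usual duality for log-optimal portfolios.

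**Lemma 1** *Every admissible $\lambda$ satisfies $\lambda_t\le1/w_*$ and $U(\lambda)\ge y^{max}$. If $\underline b^{max}$ is optimal, then $\lambda_t^*=1/(\underline b^{max}\cdot\underline x_t)$ is admissible, $\lambda_t^*\ge1$, and $U(\lambda^*)=y^{max}$.*

**Proof**: A stock with $x_{t,i}=1$ gives $w_t\lambda_t\le1$. By Jensen's inequality,

$$y(\underline b)-U(\lambda)\le\log\sum_ib_i\langle\lambda x_i\rangle\le0.$$

The derivative of $y$ at $\underline b^{max}$ toward stock $i$ is $\langle\lambda^*x_i\rangle-1$, and this cannot be positive. The remaining claims follow from the definitions. ∎

We next specify what a round must accomplish. A *round* is a randomized procedure whose input is an admissible $\lambda\ge\delta$. It returns an admissible $\lambda'\ge\delta$ and a vector $\underline z\in[0,\infty)^M$. With $q_t=\lambda_t\,\underline z\cdot\underline x_t$ and $|\underline z|=\sum_iz_i$, we require

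$$U(\lambda')\le U(\lambda)+\left\langle q(1+u)-u+\tfrac32u^2\right\rangle-|\underline z|+\zeta\quad\text{for all }u\in\mathcal B. \tag{5}$$

Here $\zeta$ is a random variable that does not depend on $u$ and satisfies $\mathbb E\zeta\le4\delta$ for every input. The algorithm need not compute $\zeta$.

**Lemma 2** *Let $G=U(\lambda)-y^{max}$ and $G'=U(\lambda')-y^{max}$. If (5) holds, then*

$$G'\le\left(1-\frac1{16L}\right)G+\zeta. \tag{6}$$

*Moreover, the portfolio $b_i=(z_i+\delta/M)/(|\underline z|+\delta)$ satisfies*

$$y^{max}-y(\underline b)\le24L(G+\zeta)+\zeta+\delta. \tag{7}$$

**Proof**: Put $\ell=\log(\lambda^*/\lambda)$. Lemma 1 gives $|\ell_t|\le L-2$ and $G=\langle\ell\rangle$. Admissibility of $\lambda$ gives $\langle e^{-\ell}\rangle\le1$.

For every real $s$,

$$e^{-s}-1+s\ge\frac{s^2}{2+|s|}.$$

For $s\le0$ this follows from the exponential series. For $s\ge0$ it is equivalent to $\tanh(s/2)\le s/2$. Consequently

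$$\langle\ell^2\rangle\le L\langle e^{-\ell}-1+\ell\rangle\le LG.$$

Take $\theta=1/(4L)$ and $u=e^{\theta\ell}-1$. Since $|\theta\ell|\le1/4$, we have $u\in\mathcal B$, $u\ge\theta\ell$ and $u^2\le2\theta^2\ell^2$. Also

$$\lambda(1+u)=\lambda^{1-\theta}(\lambda^*)^\theta\le(1-\theta)\lambda+\theta\lambda^*,$$

so $\lambda(1+u)$ is admissible. Hence $\langle q(1+u)\rangle\le|\underline z|$. Substitution in (5) gives

$$G'\le G-\theta G+3\theta^2LG+\zeta,$$

which is (6).

For (7), let $H(s)=\max_{|u|\le1/2}(-su-\frac32u^2)$. This equals $s^2/6$ when $|s|\le3/2$, and is at least $|s|/4$ otherwise. Minimize (5) over $u$ and use $U(\lambda')\ge y^{max}$ to get

$$y^{max}\le U(\lambda)+\langle q\rangle-|\underline z|-\langle H(q-1)\rangle+\zeta. \tag{8}$$

Since $\langle q\rangle\le|\underline z|$, it follows that $\langle H(q-1)\rangle\le G+\zeta$.

Now $\lambda_t\sum_i(z_i+\delta/M)x_{t,i}\ge q_t+\delta^2/M\ge\max(q_t,e^{-L})$. Using $\log s\le s-1$ on the normalizing constant of $\underline b$, we obtain

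$$y(\underline b)\ge U(\lambda)+\langle\log\max(q,e^{-L})\rangle-|\underline z|-\delta+1.$$

Together with (8) and $H\ge0$, this gives

$$y^{max}-y(\underline b)\le\langle\psi(q)\rangle+\zeta+\delta,\qquad\psi(q)=q-1-\log\max(q,e^{-L}).$$

It remains to check that $\psi(q)\le24L\,H(q-1)$ for $q\ge0$.

- For $q\le1/2$, we have $\psi\le L$ and $H\ge1/24$.
- For $1/2\le q\le5/2$, we have $\psi\le(q-1)^2=6H$.
- For $q\ge5/2$, we have $\psi\le q-1\le4H$. ∎

**Lemma 3** *There is a choice of $\delta$ with $1/\delta=\tilde O(1/\varepsilon)$ for which the following holds. If a round costs at most $W$ expected operations on every input, then an $\varepsilon$-certificate can be found in $\tilde O(N+W)$ expected operations.*

**Proof**: Let $\delta$ be the largest power of $1/2$, at most $1/2$, with $3400L^2\delta\le\varepsilon$. Start from $\lambda=1$, for which $G\le\log M\le L$. After $\lceil16L\log(L/\delta)\rceil$ rounds, (6) gives a sequence $\lambda$ with

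$$\mathbb EG\le\delta+64L\delta\le65L\delta.$$

Run one more round from this $\lambda$ and form $\underline b$ as in Lemma 2. By (7),

$$\mathbb E[U(\lambda)-y(\underline b)]\le65L\delta+24L(65L\delta+4\delta)+5\delta\le1700L^2\delta\le\varepsilon/2.$$

The difference $U(\lambda)-y(\underline b)$ is nonnegative and can be computed in $O(N)$ operations. By Markov's inequality it is at most $\varepsilon$ with probability at least $1/2$. Repeat independently until this happens, and return $(\underline b,U(\lambda))$. ∎

## 3.2 DETAILS OF THE REPAIR STEP

A round will propose new discount factors $\lambda(1+u)$ that may not be admissible. Dividing all of them by a common number could lose too much, because a large violation may come from just a few periods. We instead lower the factors in the periods responsible.

Let $J=\lceil\log_2(1/w_*)\rceil$. For each stock $i$ and each $j=0,\ldots,J$, define a truncated column indexed by $a=(i,j)$:

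$$f_{a,t}=\lambda_tx_{t,i}\,1\{\lambda_tx_{t,i}\le2^j\}.$$

Discard the zero columns and let $n$ be the number remaining. Since $J+1\le2L$, we have $n\le2LM$, and the columns have at most $2LN$ nonzero entries in all. Each satisfies $\langle f_a\rangle\le1$.

For $\nu\ge0$, define the excess of a column and a combined measure of the excesses above $\nu$ by

$$e_a(u)=\langle f_a(1+u)\rangle-1,\qquad V_\nu(u)=\left(\sum_a\frac{(e_a(u)-\nu)_+^2}{\|f_a\|^2}\right)^{1/2}.$$

Nonnegative multipliers $s_a$ determine stock holdings $z_i=\sum_js_{(i,j)}$. Truncation only lowers returns, so

$$\sum_as_ae_a(u)\le\langle q(1+u)\rangle-|\underline z|\qquad\text{for all }u\in\mathcal B. \tag{9}$$

**Lemma 4** *Given an admissible $\lambda$, a sequence $u\in\mathcal B$ and $\nu\ge0$, one can compute in $O(LN)$ operations an admissible $\lambda'\ge\delta$ with*

$$U(\lambda')\le U(\lambda)+\langle u^2-u\rangle+\nu+4LV_\nu(u)+2\delta. \tag{10}$$

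**Proof**: Put

$$r_a=\frac{(e_a(u)-\nu)_+}{\|f_a\|^2},\qquad\rho_t=\max_ar_af_{a,t}.$$

Then $\langle\rho\rangle^2\le\langle\rho^2\rangle\le\sum_ar_a^2\|f_a\|^2=V_\nu(u)^2$.

Call period $t$ *retained* if $\rho_t\le1/4$. Set $\tilde\lambda_t=\lambda_t(1+u_t-\rho_t)$ in retained periods and $\tilde\lambda_t=0$ in the others. We claim that $\langle\tilde\lambda x_i\rangle\le1+\nu$ for every $i$.

If $\lambda_tx_{t,i}\le1/2$ in all retained periods, this average is at most $3/4$. Otherwise the largest retained value of $\lambda_tx_{t,i}$ lies in $(2^{j-1},2^j]$ for some $0\le j\le J$. Let $a=(i,j)$. The period attaining that value shows that $r_a2^{j-1}\le1/4$. Thus $r_af_{a,t}\le1/2\le1+u_t$ in every period. It follows that

$$\tilde\lambda_tx_{t,i}\le f_{a,t}(1+u_t-r_af_{a,t})\qquad\text{for all }t.$$

Indeed, in retained periods $f_{a,t}=\lambda_tx_{t,i}$ and $\rho_t\ge r_af_{a,t}$. In other periods the left side is zero and the right side is nonnegative. Averaging gives

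$$\langle\tilde\lambda x_i\rangle\le1+e_a(u)-(e_a(u)-\nu)_+\le1+\nu.$$

Hence $\lambda'=(1-\delta)\tilde\lambda/(1+\nu)+\delta$ is admissible.

In a retained period, $1+u_t-\rho_t\ge1/4$ and $-\log(1+u_t)\le u_t^2-u_t$. Therefore

$$\log(\lambda_t/\lambda_t')\le2\delta+\nu+u_t^2-u_t+4\rho_t.$$

In any other period, $\lambda_t'=\delta$ and $\rho_t>1/4$, so

$$\log(\lambda_t/\lambda_t')\le L-2\le u_t^2-u_t+4L\rho_t.$$

Averaging these bounds proves (10). ∎

## 3.3 PROOF OF THE ACCELERATED BOUND

We use the following result, stated for one uniformly chosen coordinate per step.

**Accelerated coordinate descent** (Fercoq and Richtárik [14], Theorem 3 and the implementation in Section 5). *Let $\Psi=\Psi_0+\Psi_1$ on $\mathbb R^n$ have a minimizer $s^*$. Suppose $\Psi_0$ is convex and differentiable, and $\partial_a\Psi_0$ is $L_a$-Lipschitz in coordinate $a$. Suppose $\Psi_1$ is closed, convex and separable. Starting from $s^0$ in the domain of $\Psi_1$, $k$ steps produce $s^k$ with*

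$$\mathbb E\Psi(s^k)-\Psi(s^*)\le\frac{4n^2}{k^2}\left(\Psi(s^0)-\Psi(s^*)+\frac12\sum_aL_a(s_a^0-s_a^*)^2\right). \tag{11}$$

*If $\Psi_0$ is a sum of scalar functions of the entries of $\sum_as_af_a$, a step in coordinate $a$ costs one scalar proximal problem and a constant number of operations and derivative evaluations per nonzero entry of $f_a$. Initialization and output take one pass through the columns.*

**Proof of Theorem 1**: By Lemma 3, it suffices to implement a round in $\tilde O(N/\sqrt\delta)$ expected operations. Let $\mu=\delta/(8L^2)$. For $u\in\mathcal B$ and $s\ge0$, define

$$\Phi(u)=\langle u^2-u\rangle+\frac{V_0(u)^2}{2\mu},$$

$$\Gamma(s)=\min_{u\in\mathcal B}\left\{\langle u^2-u\rangle+\sum_as_ae_a(u)\right\}-\frac\mu2\sum_a\|f_a\|^2s_a^2.$$

The minimum is attained at the sequence $u(s)$ obtained by clipping $(1-\sum_as_af_a)/2$ to $[-1/2,1/2]$.

We first maximize $\Gamma$. Write $-\Gamma=\Psi_0+\Psi_1$, where

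$$\Psi_0(s)=\Big\langle\chi\Big(\sum_as_af_a\Big)\Big\rangle,\qquad\chi(q)=\max_{|u|\le1/2}\{(1-q)u-u^2\}.$$

The remainder $\Psi_1$ is a separable quadratic restricted to $s\ge0$. The function $\chi$ is convex with a $\frac12$-Lipschitz derivative, so we may take $L_a=\|f_a\|^2$.

Let $s^*$ be the maximizer and put $g(s)=\Gamma(s^*)-\Gamma(s)$. Strong concavity gives

$$g(s)\ge\frac\mu2\sum_a\|f_a\|^2(s_a-s_a^*)^2. \tag{12}$$

By (11) and (12), a run of $\lceil6n/\sqrt\mu\rceil$ steps divides the expected value of $g$ by at least four. The run costs $O(LN/\sqrt\mu)$ expected operations. Taking $u=0$ shows that $\Gamma\le0$, while $\Gamma(0)=-1/4$. Thus $g(0)\le1/4$, and restarting drives $\mathbb Eg$ down geometrically.

We next check that a small $g$ makes $\Phi(u(s))-\Gamma(s)$ small. Put $u^*=u(s^*)$. The optimality conditions are $(e_a(u^*))_+=\mu\|f_a\|^2s_a^*$. They imply $\Phi(u^*)=\Gamma(s^*)\le0$, and hence $V_0(u^*)^2\le\mu/2$.

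By (12) and the Cauchy–Schwarz inequality, $\|u(s)-u^*\|\le\sqrt{ng(s)/\mu}$. In this norm, $V_0$ is $\sqrt n$-Lipschitz and $\langle u^2-u\rangle$ is $2$-Lipschitz on $\mathcal B$. Therefore

$$\Phi(u(s))-\Gamma(s)\le3\frac n\mu\sqrt{g(s)}+2\frac{n^2}{\mu^2}g(s).$$

After $O(\log(n/(\mu\delta)))$ runs, the right side has expectation at most $\delta$.

Now apply Lemma 4 to $u(s)$ with $\nu=0$. Since $4LV_0\le V_0^2/(2\mu)+8L^2\mu$, it gives

$$U(\lambda')\le U(\lambda)+\Gamma(s)+\zeta,\qquad\zeta=\Phi(u(s))-\Gamma(s)+3\delta.$$

Here $\mathbb E\zeta\le4\delta$. By the definition of $\Gamma$ and (9),

$$\Gamma(s)\le\langle q(1+u)-u+u^2\rangle-|\underline z|\qquad\text{for all }u\in\mathcal B.$$

Thus (5) holds, at an expected cost of $\tilde O(N/\sqrt\delta)$. ∎

# 4 NEARLY LINEAR TIME ANALYSIS

In this section $w_t=1/T$ and $d=\min(M,T)$. We implement a round by solving a matrix game. The method takes $\tilde O(\sqrt{d/\delta})$ steps, with average cost $\tilde O(M+T)$ per step.

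## 4.1 SAMPLING THE ENTRIES BY SIZE

Let $C$ be a nonnegative matrix with $T$ rows and $m\ge2$ columns $C_a$ satisfying

$$\langle C_a\rangle\le1,\qquad\|C_a\|^2\le d. \tag{13}$$

Given $\beta\in\mathbb R^m$ and $\Lambda>0$, consider the payoff

$$\mathcal L(p,u)=\langle u\,Cp\rangle+\beta\cdot p+\langle u^2-u\rangle/\Lambda.$$

The maximizing player chooses a probability vector $p$, and the minimizing player chooses $u\in\mathcal B$. Let $\Omega$ be the set of these pairs $\omega=(p,u)$.

Fix a scale $r>0$. For $g=(g_p,g_u)$, use the pairing $[g,\omega]=g_p\cdot p+\langle g_uu\rangle$ and the dual norms

$$\|\omega\|_r^2=\|p\|_1^2+\|u\|^2/r^2,\qquad\|g\|_*^2=\|g_p\|_\infty^2+r^2\|g_u\|^2.$$

On $\Omega$, define

$$D(\omega,\omega')=\sum_ap_a\log\frac{p_a}{p_a'}+\frac{\|u-u'\|^2}{2r^2}.$$

Pinsker's inequality gives $D(\omega,\omega')\ge\frac12\|\omega-\omega'\|_r^2$. Also put

$$F(\omega)=\big((-\langle C_au\rangle)_a,\ Cp\big),\qquad h(\omega)=-\beta\cdot p+\langle u^2-u\rangle/\Lambda.$$

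Then $F$ is linear, $h$ is convex, and

$$\mathcal L(p,u')-\mathcal L(p',u)=[F(\omega'),\omega'-\omega]+h(\omega')-h(\omega). \tag{14}$$

Let $Q=\lceil\log_2(2d)\rceil$ and $\gamma_j=d2^{-j}$. Split $C=\sum_{j=0}^QC^{(j)}$ by the size of its entries:

- $C^{(0)}$ contains the entries above $\gamma_0/2$.
- For $0<j<Q$, $C^{(j)}$ contains those in $(\gamma_j/2,\gamma_j]$.
- $C^{(Q)}$ contains those at most $\gamma_Q$.

By (13), each column of $C^{(j)}$ has squared norm at most $\gamma_j$ and at most $2T/\gamma_j$ nonzero entries. For $j=Q$ the count holds because $\gamma_Q\le1/2$. We store each part both by rows and by columns.

Let $F_j$ be the map $F$ formed from $C^{(j)}$. An exact evaluation of $F_j$ costs

$$O(2^jmT/d+T). \tag{15}$$

We will pay this cost once every $2^j$ steps. Between exact evaluations we use the following estimate, whose second moment carries the matching factor $2^{-j}$.

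**Lemma 5** *Let $\sigma=\log(7m)$. For every $j$ and every $\omega\in\mathbb R^m\times\mathbb R^T$, one can draw an estimate $\hat F_j(\omega)$ in $O(mT/d+T)$ expected operations such that*

$$\mathbb E\hat F_j(\omega)=F_j(\omega),\qquad\mathbb E\|\hat F_j(\omega)\|_*^2\le\sigma^2r^2\gamma_j\|\omega\|_r^2.$$

**Proof**: For $j=0$, evaluate exactly. The bound follows from the column norms.

Now let $j\ge1$. If $p$ or $u$ is zero, estimate its contribution by zero. To estimate $C^{(j)}p$, draw $a$ with probability $|p_a|/\|p\|_1$ and return $\|p\|_1\,\mathrm{sign}(p_a)\,C_a^{(j)}$. This is unbiased and has squared norm at most $\gamma_j\|p\|_1^2$.

For the other component, put $\tau=T\|u\|/\sqrt{\gamma_j}$. Since $\gamma_j\le T$, we have $|u_t|\le\sqrt T\|u\|\le\tau$. Independently for each $t$, let $\hat u_t=\tau\,\mathrm{sign}(u_t)$ with probability $|u_t|/\tau$, and let $\hat u_t=0$ otherwise. Return $-\langle C_a^{(j)}\hat u\rangle$ for every $a$. This is also unbiased.

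To bound it, let

$$Y_a=\frac{\langle C_a^{(j)}|\hat u|\rangle}{\sqrt{\gamma_j}\,\|u\|}.$$

The entries of $C^{(j)}$ are at most $\gamma_j$, so $Y_a$ is a sum of independent variables in $[0,1]$. By Cauchy–Schwarz, $\mathbb EY_a\le1$. Hence $\mathbb Ee^{Y_a}\le e^{e-1}$. Concavity of $\log^2$ on $[e,\infty)$ gives

$$\mathbb E\max_aY_a^2\le\mathbb E\log^2\Big(e+\sum_ae^{Y_a}\Big)\le\log^2(e+me^{e-1})\le\sigma^2.$$

Adding the two components proves the moment bound.

Finally, let $n_t\le m$ be the number of nonzero entries in row $t$ of $C^{(j)}$. Then $\sum_tn_t^2\le2m^2T/\gamma_j$. The expected number of entries in the selected rows is

$$\sum_t\frac{n_t|u_t|}\tau\le\sqrt{\frac{2m^2T}{\gamma_j}}\ \frac{\sqrt T\|u\|}\tau=\sqrt2\,m.$$

All other work is $O(m+T)$, and $m\le mT/d$. ∎

## 4.2 DETAILS OF THE ALGORITHM

Start at $\omega_0$, with $p$ uniform and $u=0$. Set $\omega_l=\omega_0$ for $l<0$.

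At step $k$, let $B_j(k)$ be the block of $2^j$ consecutive integers ending at $2^j\lfloor k/2^j\rfloor$. Let $\bar\omega_{j,k}$ be the average of $\omega_l$ over this block. This is the reference point for $C^{(j)}$, and it changes only once every $2^j$ steps.

Let $\pi_0,\ldots,\pi_Q$ be proportional to $2^{-j}$ and sum to one. Thus $2^{-j-1}\le\pi_j\le2^{-j}$. We keep the new point near all the reference points through the penalty

$$R_k(\omega)=\sum_{j=0}^Q\pi_j\,2^{-j}\sum_{l\in B_j(k)}D(\omega,\omega_l).$$

Set $\eta=1/(\sigma r\sqrt{10(Q+1)d})$. For $k=0,\ldots,K-1$, compute

$$\begin{aligned}
g_k&=\sum_jF_j(\bar\omega_{j,k}),\\
\omega_k'&=\arg\min_{\omega\in\Omega}\{\eta[g_k,\omega]+\eta h(\omega)+R_k(\omega)\},\\
\xi_k&=\sum_j\hat F_j(\omega_k'-\bar\omega_{j,k}),\\
\omega_{k+1}&=\arg\min_{\omega\in\Omega}\{\eta[g_k+\xi_k,\omega]+\eta h(\omega)+R_k(\omega)\}.
\end{aligned} \tag{16}$$

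Each step uses fresh random draws. The output $(\bar p,\bar u)$ is the average of $\omega_0',\ldots,\omega_{K-1}'$.

Both minimizations are explicit. For $p$, take the weighted geometric mean of the past probability vectors in $R_k$, tilt it exponentially, and normalize. For each $u_t$, minimize a scalar quadratic and clip. Running block sums of $p_l$, $\log p_l$ and $u_l$ supply the required averages in $O((Q+1)(m+T))$ operations per step.

We recompute $F_j(\bar\omega_{j,k})$ only when its block changes. By (15) and Lemma 5, the $K$ steps cost

$$O\big(K(Q+1)(mT/d+T)\big) \tag{17}$$

expected operations. Splitting $C$ and computing $g_0$ add a cost nearly linear in its number of nonzero entries.

## 4.3 PROOF OF THE NEARLY LINEAR BOUND

**Lemma 6** *Let $A=(Q+2)\sigma\sqrt{10(Q+1)}$. There is a random variable $\zeta'$ with $\mathbb E\zeta'\le0$ such that, simultaneously for all $(p,u)\in\Omega$,*

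$$\mathcal L(p,\bar u)-\mathcal L(\bar p,u)\le\frac{A\sqrt d}K\left(r\log m+\frac{\|u\|^2}{2r}\right)+\zeta'. \tag{18}$$

**Proof**: We use the usual three-point inequality. Suppose $\phi$ is convex, $R$ is a convex combination of functions $D(\cdot,\omega_l)$, and $\omega^+$ minimizes $\phi+R$ on $\Omega$. First-order optimality gives

$$\phi(\omega^+)+R(\omega^+)+D(\omega,\omega^+)\le\phi(\omega)+R(\omega).$$

Apply this to the first minimization in (16) with comparison point $\omega_{k+1}$, and to the second with an arbitrary $\omega$. Add the results and use

$$\eta[\xi_k,\omega_k'-\omega_{k+1}]-D(\omega_{k+1},\omega_k')\le\tfrac12\eta^2\|\xi_k\|_*^2.$$

This gives

$$\eta\big([g_k+\xi_k,\omega_k'-\omega]+h(\omega_k')-h(\omega)\big)\le R_k(\omega)-D(\omega,\omega_{k+1})-R_k(\omega_k')+\tfrac12\eta^2\|\xi_k\|_*^2. \tag{19}$$

We first sum the terms involving $\omega$ on the right. An index $l\ge1$ belongs to $B_j(k)$ for at most $2^j$ values of $k$. Its total weight in $\sum_kR_k$ is therefore at most $\sum_j\pi_j=1$. The initial point has total weight at most $\sum_j\pi_j2^j\le Q+1$. Hence

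$$\sum_{k=0}^{K-1}\big(R_k(\omega)-D(\omega,\omega_{k+1})\big)\le(Q+1)D(\omega,\omega_0). \tag{20}$$

Next we bound the sampling error. Convexity of the squared norm gives

$$R_k(\omega_k')\ge\frac14\sum_j2^{-j}\|\omega_k'-\bar\omega_{j,k}\|_r^2.$$

Write $\mathbb E_k$ for expectation given all draws before step $k$. By Lemma 5 and Cauchy–Schwarz,

$$\mathbb E_k\|\xi_k\|_*^2\le4(Q+1)\sigma^2r^2d\,R_k(\omega_k')=\frac2{5\eta^2}R_k(\omega_k'). \tag{21}$$

Put $\Delta_k=F(\omega_k')-g_k-\xi_k=\mathbb E_k\xi_k-\xi_k$. Then $\mathbb E_k\Delta_k=0$ and $\mathbb E_k\|\Delta_k\|_*^2\le4\mathbb E_k\|\xi_k\|_*^2$.

To obtain a bound for all $\omega$ at once, we use the auxiliary sequence of [18]. Let $\tilde\omega_0=\omega_0$, and let $\tilde\omega_{k+1}$ minimize $\eta[\Delta_k,\cdot]+D(\cdot,\tilde\omega_k)$ on $\Omega$. The three-point inequality gives

$$\eta\sum_k[\Delta_k,\tilde\omega_k-\omega]\le D(\omega,\omega_0)+\tfrac12\eta^2\sum_k\|\Delta_k\|_*^2. \tag{22}$$

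Combine (19), (20) and (22). Then use (14), linearity of $\mathcal L$ in $p$, and convexity in $u$. The result is

$$\eta K\big(\mathcal L(p,\bar u)-\mathcal L(\bar p,u)\big)\le(Q+2)D(\omega,\omega_0)+Z,$$

where

$$Z=\sum_k\left(\eta[\Delta_k,\omega_k'-\tilde\omega_k]+\tfrac12\eta^2\big(\|\xi_k\|_*^2+\|\Delta_k\|_*^2\big)-R_k(\omega_k')\right).$$

The variable $Z$ does not depend on $\omega$, and it takes finitely many values. Both $\omega_k'$ and $\tilde\omega_k$ are determined before the draws of step $k$, so the first term of each summand has conditional mean zero. By (21), the second term has conditional mean at most $R_k(\omega_k')$. Thus $\mathbb EZ\le0$.

Finally, $D(\omega,\omega_0)\le\log m+\|u\|^2/(2r^2)$. Dividing by $\eta K$ proves (18) with $\zeta'=Z/(\eta K)$. ∎

**Proof of Theorem 2**: We again construct a round. Take the truncated columns of Section 3.2 and put

$$\kappa_a=\max\left(1,\frac{\|f_a\|}{\sqrt d}\right),\qquad C_a=\frac{f_a}{\kappa_a},\qquad\beta_a=\frac{\langle f_a\rangle-1}{\kappa_a},\qquad\Lambda=7L^{3/2}.$$

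Add a column with $C_0=0$ and $\beta_0=0$, so that $m=n+1$. Then (13) holds, and

$$\Lambda\mathcal L(p,u)=\langle u^2-u\rangle+\Lambda\sum_{a\ne0}p_a\frac{e_a(u)}{\kappa_a}.$$

Run (16) with

$$K=\left\lceil\Lambda A\sqrt{\frac{d\log m}\delta}\right\rceil,\qquad r=\frac{\Lambda A\sqrt d}K.$$

Let $\nu=\max_{a\ne0}(e_a(\bar u))_+/\kappa_a$ and $s_a=\Lambda\bar p_a/\kappa_a$. Multiply (18) by $\Lambda$ and maximize over $p$. Since $r^2\log m\le\delta$, we obtain for all $u\in\mathcal B$

$$\langle\bar u^2-\bar u\rangle+\Lambda\nu\le\left\langle\tfrac32u^2-u\right\rangle+\sum_{a\ne0}s_ae_a(u)+\delta+\Lambda\zeta'. \tag{23}$$

We now bound the cost of repair. Columns with $\kappa_a=1$ contribute nothing to $V_\nu(\bar u)^2$. Each column with $\kappa_a>1$ contributes at most $\nu^2/d$. Since $\|f_a\|^2\le T\langle f_a\rangle\le T$, such columns exist only when $d=M$. In every case,

$$V_\nu(\bar u)^2\le\frac{n\nu^2}M\le2L\nu^2,$$

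and so $\nu+4LV_\nu(\bar u)\le\Lambda\nu$.

Apply Lemma 4 to $\bar u$ and $\nu$. Inequalities (10), (23) and (9) give (5) with $\zeta=3\delta+\Lambda\zeta'$. This has expectation at most $3\delta$.

We have $m=\tilde O(M)$, $K=\tilde O(\sqrt{d/\delta})$ and $T\le MT/d$. By (17), the round costs

$$\tilde O\left(N+\frac{MT}{\sqrt{d\delta}}\right)$$

expected operations. Lemma 3 completes the proof. ∎

# 5 OTHER USES AND LIMITS

Suppose $x_{t,i}$ is the value of the $i$th of $M$ given densities at observation $t$. Then $\log S_T(\underline b)$ is the log-likelihood of the mixture with weights $\underline b$. When $M\ge T$, Theorem 2 maximizes the total log-likelihood within any fixed additive constant in $\tilde O(MT)$ expected operations, once these values are available. This includes the common choice of one candidate component at each observation.

In emission tomography [21], the counts $n_t$ are independent Poisson variables with means $\sum_iP_{t,i}\theta_i$. Rescale the parameters so that each column of $P$ sums to one. The maximum likelihood estimate then has total intensity $n_+=\sum_tn_t$. Keep the rows with $n_t>0$ and set

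$$x_{t,i}=P_{t,i},\qquad w_t=n_t/n_+,\qquad\theta=n_+\underline b.$$

Theorem 1 finds an estimate whose log-likelihood per count is within $\varepsilon$ of the maximum in $\tilde O(N/\sqrt\varepsilon)$ expected operations. No positive background intensity is required.

These are bounds on operation counts in real arithmetic. We have not optimized the logarithmic factors or tested the algorithms on market data. Unlike the greedy portfolios of [19], our portfolios need not hold only a few stocks. When $T$ is much larger than $M$, Theorem 2 is nearly linear for accuracy $1/M$ in the exponent, but a constant factor in wealth costs $\tilde O(MT\sqrt{T/M})$. We do not know whether the factor $\sqrt{T/M}$ can always be removed.
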